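# Characterisation of the projections of polymatroid cones defined by vanishing atoms

Claude

*Autonomous unpublished manuscript*

We determine which constraints vanishing atoms can impose on a subset of the variables of a polymatroid. A set of polymatroids is the projection of a cone defined by vanishing atoms if and only if it is a rational polyhedral cone, is closed under conditioning, and contains the rank-one function of every atom on which it does not vanish identically. If the atoms on which it does vanish form a perfect set (for example the empty set), the realisation can be chosen so that almost entropic members have almost entropic extensions. Hence every linear information inequality with rational coefficients follows from the Shannon inequalities and from vanishing atoms that every almost entropic polymatroid can be extended to satisfy. For full conditional independences, we show that there are finitely many projections onto three variables and infinitely many onto four.

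*Keywords:* polymatroids, vanishing atoms, hidden variables, full conditional independence, information inequalities

*Classification:* 62B10, 94A17, 05B35

## 1. INTRODUCTION

A model often involves more variables than can be observed. Its constraints are stated for the whole system, and one needs to know what they imply for the observed part. The implied constraints need not be of the same kind as the original ones. In Bayesian networks, for example, conditional independences involving hidden variables give rise to entropy inequalities for the observed variables [4].

The constraints considered here are those that can be marked on an information diagram. Every entropy function, and more generally every polymatroid, is determined by the values of the atoms of its diagram [13]. A full conditional independence (FCI), that is, one involving all the variables, holds exactly when certain atoms are zero [15]. The same is therefore true of the Markov property of a Markov random field (MRF).

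Chan, Chen and Yeung [3] studied the cone $\Lambda(V,\mathcal N)$ of polymatroids on $\mathcal N$ whose atoms vanish on an arbitrary set $V$. They proved that $V$ comes from a list of FCIs exactly when it is *perfect*, and from a MRF exactly when it also has the intersection property. They then considered the projection of $\Lambda(V,\mathcal N)$ onto a subset $\mathcal M$ of the variables. This projection lies in a cone $\Lambda(W,\mathcal M)$, where $W$ is easily computed from $V$. They gave one example, with $V$ not perfect, in which the inclusion is proper. For a MRF, $W$ corresponds to the subfield graph of [14], and Ke and Chen [9] recently proved an extension theorem which shows that the inclusion is an equality.

These results do not say what the projection can be when the inclusion is proper. To our knowledge, the following question has not been considered:

> *Which sets of polymatroids can be defined by vanishing atoms when hidden variables are allowed?*

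We answer this question completely (Theorem 1). Every projection has three elementary properties, and we prove that there is no other restriction. In particular, one can impose any finite list of homogeneous linear inequalities with nonnegative rational coefficients on the atoms, together with their conditional versions, without imposing anything else.

The construction also has a probabilistic meaning. When $W$ is perfect, it can be chosen so that almost entropic polymatroids extend to almost entropic polymatroids (Theorem 5). Since the work of Zhang and Yeung [16], non-Shannon inequalities have been obtained from extension properties of entropy functions; see [1, 6]. Our result implies that extension properties which ask only for some atoms to vanish are enough to describe the whole almost entropic region (Corollary 2).

FCIs behave differently from both MRFs and arbitrary vanishing sets. They can impose new inequalities, but on three observed variables the only possible one is that the triple mutual information is nonnegative (Theorem 2). On four observed variables they produce infinitely many cones (Theorem 3).

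The paper is organised as follows. Section 2 fixes notation and recalls the known results. Section 3 characterises the projections and then treats FCIs. Section 4 extends the characterisation to almost entropic polymatroids and applies it to information inequalities.

## 2. BACKGROUND AND PRELIMINARIES

All ground sets are finite, random variables take finitely many values, and entropy is measured in bits. The bracket $[P]$ equals $1$ if the statement $P$ holds and $0$ otherwise. Braces around singletons are often omitted. For a set function $h$ on $\mathcal N$, we write
$$h(A|C)=h(A\cup C)-h(C),\qquad I_h(A\wedge B|C)=h(A|C)-h(A|B\cup C).$$

**Definition 1.** A *polymatroid* on $\mathcal N$ is a nondecreasing submodular function $h:2^{\mathcal N}\to\mathbb R$ with $h(\emptyset)=0$. The cone of polymatroids is denoted by $\Gamma(\mathcal N)$.

A function with $h(\emptyset)=0$ is a polymatroid if and only if $h(x|\mathcal N\setminus x)\ge0$ for all $x$, and $I_h(x\wedge y|C)\ge0$ for all distinct $x,y\notin C$. The closure $\overline{\Gamma^*}(\mathcal N)$ of the set of entropy functions is a convex subcone of $\Gamma(\mathcal N)$, whose members are called *almost entropic* [13].

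For nonempty $T\subseteq\mathcal N$, the *rank-one function* of $T$ is $r_T(A)=[A\cap T\ne\emptyset]$. It is the entropy function of one bit held by all the variables in $T$. Every $h$ with $h(\emptyset)=0$ has a unique expansion
$$h=\sum_{\emptyset\ne T\subseteq \mathcal N}\mu_h(T)\,r_T. \tag{1}$$
We call $T$ an *atom* and $\mu_h(T)$ its value. In [3], this value is written $I_h(\wedge T|\bar T)$, and the atom is indexed by the complement of $T$. For $S\subseteq\mathcal N$ and disjoint $A,B,C$, (1) gives
$$h(S|\mathcal N\setminus S)=\sum_{T\subseteq S}\mu_h(T), \tag{2}$$
$$I_h(A\wedge B|C)=\sum_{T:\ T\cap A\ne\emptyset,\ T\cap B\neq\emptyset,\ T\cap C=\emptyset}\mu_h(T). \tag{3}$$
*Conditioning* a polymatroid $h$ on $C$ gives the polymatroid $h^C(A)=h(A|C)$ on the same ground set. This operation deletes the atoms that meet $C$:
$$h^C=\sum_{T\cap C=\emptyset}\mu_h(T)\,r_T. \tag{4}$$

**Lemma 1.** Let $\mu$ be a real function on the nonempty subsets of a finite set, and let $\mathbb U$ be a union-closed family of nonempty subsets. If $\sum_{T\subseteq S}\mu(T)$ depends only on which members of $\mathbb U$ are contained in $S$, then $\mu$ is zero outside $\mathbb U$.

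*Proof.* The sum is a polynomial in the indicators $[B\subseteq S]$, $B\in\mathbb U$. Taking $S=\emptyset$ shows that the constant term is zero. A product of such indicators is again such an indicator. The claim follows because the functions $S\mapsto[T\subseteq S]$ are linearly independent. □

**Definition 2. (Vanishing sets)** A *vanishing set* on $\mathcal N$ is a family $V$ of atoms. The other atoms are called *nonvanishing*. We put
$$\Lambda(V,\mathcal N)=\{h\in\Gamma(\mathcal N):\ \mu_h(T)=0\text{ for all }T\in V\}.$$
The set $V$ is *perfect* if all singletons are nonvanishing and the union of any two intersecting nonvanishing atoms is nonvanishing.

**Remark 1.** The definition in [3] asks that every nonempty $S$ have a partition into nonvanishing atoms such that no nonvanishing subset of $S$ meets two parts. Applying this to a singleton, and to the union of two intersecting nonvanishing atoms, gives our condition. Conversely, under our condition the maximal nonvanishing subsets of $S$ form such a partition. Thus $V$ is perfect when its complement is a building set in the sense of [11]. By [3, Theorems 1 and 2], the perfect sets are exactly those induced by lists of FCIs.

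From now on, $\mathcal M\subseteq\mathcal N$ is the set of observed variables and $\mathcal H=\mathcal N\setminus\mathcal M$ is the set of hidden ones. The *trace* of an atom is its intersection with $\mathcal M$. For $g\in\Gamma(\mathcal N)$ and $U\subseteq\mathcal H$, let $\varphi_g(T,U)$ be the value of the atom $T$ in the polymatroid $B\mapsto g(B|U)$ on $\mathcal M$. By (4),
$$\varphi_g(T,U)=\sum_{A\subseteq\mathcal H}\mu_g(T\cup A)\,[U\cap A=\emptyset]. \tag{5}$$
In particular, the numbers $\varphi_g(T,\emptyset)$ are the atom values of the restriction $g|_{\mathcal M}$.

**Definition 3. (Projection)** For $Q\subseteq\Gamma(\mathcal N)$, let $\mathrm{Proj}_{\mathcal N\to\mathcal M}(Q)=\{g|_{\mathcal M}:g\in Q\}$. The *projection of $V$* is the set $W$ of atoms of $\mathcal M$ that are not traces of nonvanishing atoms.

**Proposition 1. (Chan et al. [3], Ke and Chen [9])** For every $V$,
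$$\mathrm{Proj}_{\mathcal N\to\mathcal M}(\Lambda(V,\mathcal N))\subseteq\Lambda(W,\mathcal M). \tag{6}$$
If $V$ is the vanishing set of a MRF, then equality holds.

The inclusion is [3, Theorem 6]. For a MRF, $W$ is the vanishing set of the graph obtained by eliminating the hidden vertices [3, Theorems 4, 7 and 8]. By [9, Theorem 5], every polymatroid that is Markov for this graph extends to one that is Markov for the original graph.

## 3. CHARACTERISATION AND CLASSIFICATION OF PROJECTIONS

### 3.1. Properties of projections

For $K\subseteq\Gamma(\mathcal M)$, let $F(K)$ be the set of atoms $T$ such that $\mu_h(T)\neq0$ for some $h\in K$. The remaining atoms form the *vanishing set of $K$*.

**Definition 4. (Admissible cone)** A set $K\subseteq\Gamma(\mathcal M)$ is *admissible* if

1. $K$ is a rational polyhedral cone;
2. $h^C\in K$ for all $h\in K$ and $C\subseteq\mathcal M$;
3. $r_T\in K$ for all $T\in F(K)$.

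**Proposition 2.** For every $V$, the set $K=\mathrm{Proj}_{\mathcal N\to\mathcal M}(\Lambda(V,\mathcal N))$ is admissible, and its vanishing set is $W$.

*Proof.* The cone $\Lambda(V,\mathcal N)$ is rational polyhedral, and it is closed under conditioning by (4). Both properties pass to $K$. If $T\notin W$, then $T$ is the trace of a nonvanishing atom $B$, and $r_B\in\Lambda(V,\mathcal N)$ restricts to $r_T$. If $T\in W$, then $T\notin F(K)$ by (6). □

**Example 1.** The following cones are admissible, and their vanishing sets are empty.

(a) The cone of polymatroids whose atoms are all nonnegative.

(b) For $\mathcal M=\{1,2,3\}$ and rational $\alpha\ge1$, the cone
$$K_\alpha=\{h\in\Gamma(\mathcal M):\ \mu_h(12)+\alpha\,\mu_h(123)\ge0\}.$$
These cones are distinct, since for $\beta\geq1$ the polymatroid $\beta r_{12}+r_{13}+r_{23}-r_{123}$ lies in $K_\alpha$ exactly when $\beta\ge\alpha$.

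(c) For $\mathcal M=\{1,2,3,4\}$, the cone of polymatroids satisfying the Ingleton inequality
$$\mu_h(12)+\mu_h(34)+\mu_h(134)+\mu_h(234)\ge0$$
and its permutations. Conditioning on a nonempty set turns this inequality into a Shannon inequality.

### 3.2. Realisation of admissible cones

We now prove the converse of Proposition 2. Fix an admissible cone $K$ and put $F=F(K)$. Within the span of $\{r_T:T\in F\}$, the cone is defined by finitely many inequalities
$$\sum_{T\in F}a_j(T)\,\mu_h(T)\ge0,\qquad j=1,\dots,J, \tag{7}$$
with integer coefficients and $J\ge1$. The coefficients are nonnegative because $r_T\in K$. Let $R\ge1$ be an integer upper bound for them, and put $a_j(\emptyset)=0$.

**Definition 5. (The vanishing set $V_m$)** Let $m\ge5R$ be an integer. The hidden set $\mathcal H$ is the disjoint union of $Jm$ *groups* $G_k=\{w_k,p_k,q_k\}$, with $m$ groups of each *type* $j=1,\dots,J$. A set $A\subseteq\mathcal H$ *marks* $G_k$ if $A\cap G_k=\{p_k,q_k\}$. For $T\subseteq\mathcal M$ and $A\subseteq\mathcal H$, the atom $T\cup A$ is nonvanishing if and only if

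1. $T\in F$ or $T=\emptyset$, and
2. for each $j$, the set $A$ marks exactly $a_j(T)$ groups of type $j$.

All other atoms of $\mathcal N=\mathcal M\cup\mathcal H$ form $V_m$.

**Proposition 3.** $\mathrm{Proj}_{\mathcal N\to\mathcal M}(\Lambda(V_m,\mathcal N))\subseteq K$.

*Proof.* Let $g\in\Lambda(V_m,\mathcal N)$ and $h=g|_{\mathcal M}$. Then $\mu_h$ is zero outside $F$. By (3), $I_g(p_k\wedge q_k|w_k)$ is the sum of the values of the atoms that mark $G_k$. Therefore
$$\sum_{T\in F}a_j(T)\,\mu_h(T)=\sum_{G_k\text{ of type }j}I_g(p_k\wedge q_k|w_k)\ \ge\ 0. \tag{8}$$
Hence $h\in K$. □

The main task is to extend every $h\in K$ to a member of $\Lambda(V_m,\mathcal N)$. In our extension, each hidden variable reveals all the observed information except for a remainder of order $1/m$. Inside that remainder, each group of type $j$ contributes a fraction $1/m$ of (8). Secret sharing is then used to adjust what the various sets of hidden variables reveal, so that the atoms in $V_m$ are exactly zero.

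We begin with the part that produces the terms of (8). Call $\nu\in\mathbb R^F$ *testable* if
$$f_\nu(S):=\sum_{T\in F,\ T\subseteq S}\nu(T)\ \ge\ 0\qquad\text{for all }S\subseteq\mathcal M. \tag{9}$$
For $h\in K$, the vectors $\nu_j(T)=a_j(T)\mu_h(T)$ are testable. This is (7) applied to $h^{\mathcal M\setminus S}\in K$.

**Definition 6. (Test)** Let $p,q$ be two new elements. A *test* for $\nu\in\mathbb R^F$ is a polymatroid $\tau$ on $\mathcal M\cup\{p,q\}$ such that

1. every atom with nonzero value has its trace in $F$;
2. $\mu_\tau(T\cup\{p,q\})=\nu(T)$ for all $T\in F$;
3. all atoms of $\tau|_{\mathcal M}$ are nonnegative.

We write $\|\tau\|_T=\sum_{\pi\subseteq\{p,q\}}|\mu_\tau(T\cup\pi)|$.

Since $\emptyset\notin F$, the first condition implies $\tau(\{p,q\}|\mathcal M)=0$.

**Lemma 2.** Every testable $\nu$ has a test with $\|\tau\|_T=3|\nu(T)|$ for all $T\in F$.

*Proof.* Take
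$$\tau=\sum_{T\in F}\Big(\nu(T)\,r_{T\cup\{p,q\}}+|\nu(T)|\,\big(r_{T\cup p}+r_{T\cup q}\big)\Big).$$
The three conditions are clear, so it remains to check that $\tau$ is a polymatroid. Its singleton atoms are zero, and $I_\tau(p\wedge q|C)=f_\nu(\mathcal M\setminus C)\ge0$. Now let $\{x,y\}\ne\{p,q\}$. Whenever $T\cup\{p,q\}$ occurs in the sum (3) for $I_\tau(x\wedge y|C)$, so does $T\cup p$ or $T\cup q$. Hence that sum is nonnegative. □

The next lemma attaches a polymatroid to the groups. It uses the standard additive secret sharing scheme for a general access structure [2].

An *access structure* is a family $\mathbb A$ of nonempty subsets of $\mathcal H$ that is closed under taking supersets. We call it *separated* if no minimal member contains both $p_k$ and $q_k$, for any $k$. For $U\subseteq\mathcal H$, let $\kappa_j(U)\subseteq\{p,q\}$ contain $p$ when $U$ contains some $p_k$ of type $j$, and contain $q$ when $U$ contains some $q_k$ of type $j$.

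**Lemma 3. (Sharing)** Let $\tau\in\Gamma(\mathcal M\cup\{p,q\})$ satisfy $\tau(\{p,q\}|\mathcal M)=0$, and put $c=\tau(\mathcal M)$. Let $\mathbb A$ be a separated access structure, and put
$$e(U)=\sum_{A\text{ minimal in }\mathbb A}\min\{|U\cap A|,\ |A|-1\}.$$
For $B\subseteq\mathcal M$ and $U\subseteq\mathcal H$, define
$$\tau^{\mathbb A,j}(B\cup U)=c\,e(U)+\begin{cases}c&\text{if }U\in\mathbb A,\\ \tau(B\cup\kappa_j(U))&\text{if }U\notin\mathbb A.\end{cases} \tag{10}$$
Then $g=\tau^{\mathbb A,j}$ is a polymatroid on $\mathcal N$, and

1. $g(B|U)=[U\notin\mathbb A]\;\tau(B|\kappa_j(U))$;
2. $I_g(p_k\wedge q_k|\mathcal M\cup U)=0$ for all $k$ and all $U\subseteq\mathcal H\setminus\{p_k,q_k\}$.

*Proof.* Let $s$ be a uniform bit. For each minimal $A\in\mathbb A$, choose bits $(y_{A,x})_{x\in A}$ uniformly subject to having sum $s$, independently for different $A$ given $s$. Let $Y_x=(y_{A,x})_{A\ni x}$. Then $H(s,Y_U)=e(U)+1$ and $H(Y_U)=e(U)+[U\in\mathbb A]$.

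For $E\subseteq\mathcal M\cup\{p,q\}$ and $U\subseteq\mathcal H$, put
$$\rho(E\cup U)=\tau(E)\,H(s,Y_U)+(c-\tau(E))\,H(Y_U)=c\,H(Y_U)+[U\notin\mathbb A]\,\tau(E).$$
The first expression is nondecreasing and submodular in $U$ for fixed $E$. The second is nondecreasing and submodular in $E$ for fixed $U$, and its increments in $E$ do not increase when $U$ grows. Also $\rho(\emptyset)=0$. Thus $\rho$ is a polymatroid.

We have $g(B\cup U)=\rho(B\cup\kappa_j(U)\cup U)$. The map $B\cup U\mapsto B\cup\kappa_j(U)\cup U$ preserves unions and the empty set, so $g$ is a polymatroid too.

Property 1 is immediate from (10). For property 2, note that $g(\mathcal M\cup U)=c\,(e(U)+1)$. Each summand of $e$ depends on at most one of $p_k,q_k$, because $\mathbb A$ is separated. □

The following quantity controls how large the remainder is allowed to be. For $h\in\Gamma(\mathcal M)$ and an atom $T$, let
$$d_h(T)=\min_{i\in T}h(i|\mathcal M\setminus T).$$
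It satisfies
$$|\mu_h(T)|\le2^{|\mathcal M|}d_h(T),\qquad d_h(T\cup T')\ge\min\{d_h(T),d_h(T')\}. \tag{11}$$
Indeed, for any $i\in T$, Möbius inversion gives
$$\mu_h(T)=\sum_{i\in S\subseteq T}(-1)^{|T\setminus S|}h(i|\mathcal M\setminus S),$$
and each $h(i|\mathcal M\setminus S)$ lies between $0$ and $h(i|\mathcal M\setminus T)$. The second inequality in (11) holds because $h(i|\mathcal M\setminus S)$ is nondecreasing in $S$.

**Lemma 4. (Replacing the restriction)** Let $h\in\Gamma(\mathcal M)$ and $g\in\Gamma(\mathcal N)$. Suppose that
$$0\le\varphi_g(T,\emptyset)\le2^{-|\mathcal M|}d_h(T)\qquad\text{for all atoms }T\subseteq\mathcal M. \tag{12}$$
Then the following function is a polymatroid on $\mathcal N$:
$$\hat h(B\cup U)=\begin{cases}h(B)&\text{if }U=\emptyset,\\ g(B\cup U)+h(\mathcal M)-g(\mathcal M)&\text{if }U\ne\emptyset.\end{cases} \tag{13}$$

*Proof.* For $B\subseteq\mathcal M$ and $i\in\mathcal M\setminus B$, the number $g(i|B)$ is the sum of $\varphi_g(T,\emptyset)$ over $i\in T\subseteq\mathcal M\setminus B$. For each such $T$ we have $d_h(T)\le h(i|B)$. Hence $g(i|B)\le h(i|B)$, which means that $\delta=h-g|_{\mathcal M}$ is nondecreasing.

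Extend $\delta$ to $\mathcal N$ by giving it the value $\delta(\mathcal M)$ on every set that meets $\mathcal H$. It remains nondecreasing, so $\hat h=g+\delta$ is nondecreasing.

Now let $x,y\notin C$ be distinct. If $C\cup\{x,y\}\subseteq\mathcal M$, then $I_{\hat h}(x\wedge y|C)=I_h(x\wedge y|C)\ge0$. If $C$ meets $\mathcal H$, then $I_\delta(x\wedge y|C)=0$. In the remaining case we may assume $y\in\mathcal H$, and then $I_\delta(x\wedge y|C)=\delta(x|C)\ge0$. In the last two cases, $I_{\hat h}(x\wedge y|C)\ge I_g(x\wedge y|C)\ge0$. □

**Proposition 4. (Extension)** Let $h\in K$, and let $\tau_j$ be a test for $\nu_j$, $j=1,\dots,J$. Suppose that for all $T\in F$,
$$\ell_T:=R\,|\mu_h(T)|+\sum_{j=1}^J\|\tau_j\|_T\ \le\ \frac{m}{20}\,2^{-|\mathcal M|}d_h(T). \tag{14}$$
Then there is a polymatroid $g$ satisfying (12) for which the function $\hat h$ in (13) lies in $\Lambda(V_m,\mathcal N)$. Moreover, $g$ is a nonnegative combination of polymatroids of the form (10), each built from one of the tests $\tau_j$ or from a rank-one function $r_T$, $T\in F$.

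*Proof.* Let $\mathbb A_0$ consist of the subsets of $\mathcal H$ that meet at least two groups. This access structure is separated. Put
$$g_0=\frac1m\sum_{j=1}^J\tau_j^{\mathbb A_0,j}.$$
We shall correct $g_0$ one atom at a time. In Steps 1–3, fix $T\in F$ and write
$$\mu=\mu_h(T),\qquad\lambda=\frac{5\ell_T}{m},\qquad\eta=\frac{R}{m-R}.$$
Since $m\ge5R$, we have $\eta\le1/4$ and $\eta|\mu|\le\lambda/4$. Let $\Pi=\{\emptyset,\{p\},\{q\}\}$. For $\pi\subseteq\{p,q\}$, let $\pi_l$ be the corresponding subset of $\{p_l,q_l\}$.

**Step 1: the target for $\varphi_{\hat h}(T,\cdot)$.** Let $\Omega$ be a uniformly random set of variables $w_k$ containing exactly $a_j(T)$ of each type $j$. For $U\subseteq\mathcal H$ and $\pi\in\Pi$, define
$$u(U)=\Pr(U\subseteq\Omega),\qquad v_l(U)=\Pr(U\setminus G_l\subseteq\Omega,\ w_l\notin\Omega),$$
$$\psi_\pi(U)=\sum_{l:\ U\cap G_l\ne\emptyset,\ U\cap\pi_l=\emptyset}v_l(U).$$
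The target is the function
$$\Phi_T=\mu\,u+\lambda\sum_{\pi\in\Pi}\psi_\pi .$$
Note that $\Phi_T(\emptyset)=\mu$.

We claim that $\Phi_T$ is a linear combination of the functions $\chi_A(U)=[U\cap A=\emptyset]$ for which $T\cup A$ is nonvanishing. For each value of $\Omega$, the set $A=\mathcal H\setminus\Omega$ marks exactly the groups with $w_k\in\Omega$. So $T\cup A$ is nonvanishing, and $\chi_A(U)=[U\subseteq\Omega]$. If $w_l\notin\Omega$ and $\pi\in\Pi$, then $A'=(A\setminus G_l)\cup\pi_l$ marks the same groups as $A$, and
$$\chi_{A'}(U)-\chi_A(U)=[\,U\setminus G_l\subseteq\Omega,\ U\cap G_l\ne\emptyset,\ U\cap\pi_l=\emptyset\,].$$
Summing over such $l$ and averaging over $\Omega$ proves the claim.

**Step 2: estimates.** If $x\notin U$, then $u(U\cup x)\le(R/m)\,u(U)$. Indeed, when the left side is nonzero, the ratio has the form $(a_j(T)-t)/(m-t)$ with $0\le t<a_j(T)$. Consequently,
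$$\Big(1-\frac Rm\Big)u(U\setminus G_l)\le v_l(U)\le u(U\setminus G_l).$$
Combining the two estimates, we obtain
$$u(D)\le\eta\,v_l(U)\qquad\text{whenever }D\supsetneq U\setminus G_l. \tag{15}$$

For $U\ne\emptyset$, $x\notin U$ and $\pi\in\Pi$, we have the following.

(a) $u(U)\le\eta\,\psi_\pi(U)$.

(b) If $U$ meets the group of $x$, then $\psi_\pi(U\cup x)\le\psi_\pi(U)$.

(c) If $U$ does not meet the group of $x$, then $\psi_\pi(U\cup x)\le\frac12\psi_\pi(U)$.

For (a), we may assume $u(U)>0$, so that $U$ consists of variables $w_l$. For any such $l$, the term $v_l(U)$ occurs in $\psi_\pi(U)$, and (15) applies with $D=U$. For (b), no new term appears and no term increases. For (c), let $x\in G_k$. Each old term satisfies $v_l(U\cup x)\le u((U\setminus G_l)\cup x)\le\eta\,v_l(U)$. The only possible new term is $v_k(U\cup x)\le u(U)\le\eta\,\psi_\pi(U)$. Thus $\psi_\pi(U\cup x)\le2\eta\,\psi_\pi(U)$.

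**Step 3: the correction.** Suppose that $\emptyset\ne U\subseteq G_l$, where $G_l$ has type $j$. Then
$$u(U)=\frac{a_j(T)}m\,[p_l,q_l\notin U],\qquad\psi_\pi(U)=\Big(1-\frac{a_j(T)}m\Big)[U\cap\pi_l=\emptyset], \tag{16}$$
and Lemma 3 gives
$$\varphi_{g_0}(T,U)=\frac1m\sum_{\pi\subseteq\{p,q\}}\mu_{\tau_j}(T\cup\pi)\,[U\cap\pi_l=\emptyset]+\frac1m\sum_{j'\ne j}\ \sum_{\pi\subseteq\{p,q\}}\mu_{\tau_{j'}}(T\cup\pi).$$
The term $\pi=\{p,q\}$ of the first sum contributes exactly $\mu\,u(U)$. Since $1-a_j(T)/m\ge4/5$, we can write
$$\varphi_{g_0}(T,U)=\mu\,u(U)+\sum_{\pi\in\Pi}\beta_{\pi,l}\,\psi_\pi(U),\qquad|\beta_{\pi,l}|\le\frac{5\ell_T}{4m}=\frac\lambda4,$$
where the $\beta_{\pi,l}$ do not depend on $U$. If $U$ meets at least two groups, then $\varphi_{g_0}(T,U)=0$.

For $U\ne\emptyset$ and $\pi\in\Pi$, define
$$\theta_\pi(U)=\begin{cases}(\lambda-\beta_{\pi,l})\,\psi_\pi(U)&\text{if }U\subseteq G_l,\\ \lambda\,\psi_\pi(U)+[\pi=\emptyset]\,\mu\,u(U)&\text{if }U\in\mathbb A_0.\end{cases}$$
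Then
$$\varphi_{g_0}(T,U)+\sum_{\pi\in\Pi}\theta_\pi(U)=\Phi_T(U)\qquad\text{for all }U\ne\emptyset. \tag{17}$$
By (a) and the bounds on $\beta_{\pi,l}$ and $\eta|\mu|$,
$$\tfrac34\lambda\,\psi_\pi\le\theta_\pi\le\tfrac54\lambda\,\psi_\pi. \tag{18}$$

We next show that $\theta_\pi(U\cup x)\le\theta_\pi(U)$ for $U\ne\emptyset$ and $x\notin U$. If $U$ does not meet the group of $x$, this follows from (c) and (18). Otherwise it follows from (b), except when $\pi=\emptyset$, $U\in\mathbb A_0$ and $u(U)>0$. In that case $U$ consists of at least two of the variables $w_l$, and $x$ is $p_k$ or $q_k$ for some $k$. Choose $w_l\in U$ with $l\ne k$. Adding $x$ makes both $u$ and $v_l$ zero and increases no other term of $\psi_\emptyset$. By (15),
$$\theta_\emptyset(U)-\theta_\emptyset(U\cup x)\ge\lambda\,v_l(U)+\mu\,u(U)\ge(\lambda-\eta|\mu|)\,v_l(U)\ge0.$$
Thus $\theta_\pi$ is nonincreasing. Applying (16) and (18) to singletons gives $0\le\theta_\pi\le5\lambda/4$.

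For $t\ge0$, the family
$$\mathbb A_{\pi,t}=\{U\ne\emptyset:\ \theta_\pi(U)\le t\}$$
is therefore an access structure. To see that it is separated, let $p_k,q_k\in U$. Remove $p_k$ from $U$ if $\pi=\{q\}$, and remove $q_k$ otherwise. This changes neither the groups met, nor $u$, nor any $v_l$, nor the index set of the sum defining $\psi_\pi$. So $\theta_\pi$ is unchanged, and $U$ is not a minimal member.

Regard $r_T$ as a polymatroid on $\mathcal M\cup\{p,q\}$, and put
$$g_T=\sum_{\pi\in\Pi}\int_0^{5\lambda/4}r_T^{\mathbb A_{\pi,t},1}\,dt.$$
There are only finitely many access structures, so this is a finite nonnegative combination. By Lemma 3,
$$g_T|_{\mathcal M}=\tfrac{15}4\lambda\,r_T,\qquad g_T(B|U)=\sum_{\pi\in\Pi}\theta_\pi(U)\,r_T(B)\quad(U\ne\emptyset). \tag{19}$$

**Step 4: the extension.** Let $g=g_0+\sum_{T\in F}g_T$. For $T\notin F$ we have $\varphi_g(T,\cdot)=0$. For $T\in F$, Definition 6 and (19) give
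$$0\le\varphi_g(T,\emptyset)\le\frac{\ell_T}m+\frac{75\,\ell_T}{4m}\le\frac{20\,\ell_T}m.$$
So (14) implies (12). By Lemma 4, $\hat h$ is a polymatroid extending $h$.

Consider first the atoms with a nonempty trace $T$. By (13), $\varphi_{\hat h}(T,\emptyset)=\mu_h(T)$, and $\varphi_{\hat h}(T,U)=\varphi_g(T,U)$ for $U\neq\emptyset$. By (17) and (19), the function $\varphi_{\hat h}(T,\cdot)$ equals $\Phi_T$ if $T\in F$. It is zero if $T\notin F$. The functions $\chi_A$ are linearly independent, so (5) and Step 1 show that $\mu_{\hat h}(T\cup A)=0$ whenever $T\cup A\in V_m$.

An atom $A\subseteq\mathcal H$ lies in $V_m$ exactly when it marks some group $G_k$. For such an $A$, the set $\mathcal N\setminus A$ contains $\mathcal M\cup w_k$. By (3), (13) and Lemma 3,
$$\sum_{\{p_k,q_k\}\subseteq A'\subseteq A}\mu_{\hat h}(A')=I_{\hat h}(p_k\wedge q_k|\mathcal N\setminus A)=I_g(p_k\wedge q_k|\mathcal N\setminus A)=0.$$
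Every $A'$ in this sum also marks $G_k$, so induction on $|A|$ gives $\mu_{\hat h}(A)=0$. □

**Theorem 1. (Characterisation of projections)** A set $K\subseteq\Gamma(\mathcal M)$ equals $\mathrm{Proj}_{\mathcal N\to\mathcal M}(\Lambda(V,\mathcal N))$ for some $\mathcal N\supseteq\mathcal M$ and some vanishing set $V$ if and only if $K$ is admissible. If $K$ is admissible and is given by (7), one can take $V=V_m$ for any $m\ge80RJ\cdot4^{|\mathcal M|}$.

*Proof.* Necessity is Proposition 2. For sufficiency, Proposition 3 gives one inclusion. Given $h\in K$, take the tests from Lemma 2. By (11),
$$\ell_T\le R(1+3J)\,|\mu_h(T)|\le4RJ\cdot2^{|\mathcal M|}d_h(T).$$
Hence (14) holds, and Proposition 4 extends $h$ to a member of $\Lambda(V_m,\mathcal N)$. □

### 3.3. Full conditional independences

Theorem 1 allows arbitrary vanishing sets. We now restrict attention to perfect ones. First, the inclusion (6) can still be proper.

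**Example 2. (FCIs that impose a new inequality)** Let $\mathcal N=\{1,\dots,6\}$ and $\mathcal M=\{1,2,3\}$. Let the nonvanishing atoms be the singletons and all nonempty unions of the sets $\{1,2,4\}$, $\{1,3,5\}$ and $\{2,3,6\}$. Then $V$ is perfect and $W=\emptyset$.

The nonvanishing atoms with trace $\mathcal M$ are $\mathcal N$, $\mathcal N\setminus4$, $\mathcal N\setminus5$ and $\mathcal N\setminus6$. For $g\in\Lambda(V,\mathcal N)$ and $h=g|_{\mathcal M}$, (3) gives
$$\mu_h(123)=I_g(4\wedge5|\emptyset)+I_g(4\wedge6|5)+I_g(5\wedge6|4)\ge0.$$
So the projection does not contain
$$h_\oplus=r_{12}+r_{13}+r_{23}-r_{123},$$
the entropy function of two independent uniform bits and their sum.

On three observed variables, this is the only way in which (6) can be proper.

**Theorem 2. (Three observed variables)** Let $V$ be perfect and $|\mathcal M|=3$. Then $K=\mathrm{Proj}_{\mathcal N\to\mathcal M}(\Lambda(V,\mathcal N))$ is either the cone generated by $\{r_T:T\notin W\}$ or the whole of $\Gamma(\mathcal M)$.

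*Proof.* Let $\mathcal M=\{1,2,3\}$. In a polymatroid on $\mathcal M$, only the atom $\mathcal M$ can be negative. If this atom is nonnegative throughout $K$, Proposition 2 gives the first alternative.

Otherwise, there is $g\in\Lambda(V,\mathcal N)$ for which the function
$$t(S)=\sum_{\mathcal M\subseteq B\subseteq S}\mu_g(B)$$
satisfies $t(\mathcal N)<0$. Choose an inclusion-minimal $S$ with $t(S)<0$, and put $C=\mathcal N\setminus S$. Note that $\mathcal M\subseteq S$. For $\{i,j,k\}=\mathcal M$, (3) gives
$$I_g(j\wedge k|C\cup i)=I_g(j\wedge k|C)-t(S)>0.$$
Hence some nonvanishing subset of $S\setminus i$ contains $j$ and $k$. Let $B_i$ be the union of all such subsets. As $V$ is perfect, $B_i$ is nonvanishing and contains every nonvanishing subset of $S\setminus i$ that meets $\{j,k\}$.

We claim that $S'=B_1\cup B_2$ equals $S$. A nonvanishing subset of $S$ that contains $3$ but not all of $\mathcal M$ lies in $B_1$ or in $B_2$. Therefore
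$$t(S)-t(S')=\sum_{3\in B\subseteq S,\ B\not\subseteq S'}\mu_g(B)=I_g\big(3\wedge(S\setminus S')\,|\,C\big)\ge0.$$
Thus $t(S')<0$, and minimality gives $S'=S$. In particular, $S$ is nonvanishing. By symmetry, the three sets $S\setminus B_i$ are pairwise disjoint.

Let $Y_1,Y_2$ be independent uniform bits, and let $Y_3$ be their sum. Assign $Y_i$ to the variables in $S\setminus B_i$, the pair $(Y_1,Y_2)$ to those in $B_1\cap B_2\cap B_3$, and a constant to those in $C$. The resulting entropy function is
$$r_{B_1}+r_{B_2}+r_{B_3}-r_S.$$
It lies in $\Lambda(V,\mathcal N)$ and restricts to $h_\oplus$. Hence $h_\oplus\in K$. Since singletons are nonvanishing, it follows that $W=\emptyset$, so $K$ contains every $r_T$.

Finally, let $h\in\Gamma(\mathcal M)$ have $\mu_h(\mathcal M)=-b<0$. Then $I_h(j\wedge k|\emptyset)\ge0$ gives $\mu_h(jk)\ge b$ for every pair. So $h-b\,h_\oplus$ has nonnegative atoms, and $h\in K$. Therefore $K=\Gamma(\mathcal M)$. □

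Thus the cones $K_\alpha$ of Example 1 with $\alpha>1$ can be defined by vanishing atoms with hidden variables, but not by FCIs with hidden variables.

With four observed variables, the number of possibilities for FCIs becomes infinite. The proof uses polymatroids on a lattice, as in [8], and a classical series of quadruples of subspaces [7].

**Theorem 3. (Four observed variables)** Let $\mathcal M=\{1,2,3,4\}$. There are infinitely many distinct cones $\mathrm{Proj}_{\mathcal N\to\mathcal M}(\Lambda(V,\mathcal N))$ for which $V$ is perfect and $W$ consists of the six two-element atoms.

*Proof.* For $n\ge1$, let $\mathsf X$ be the space of pairs $(P,Q)$ of polynomials in $\mathbb F_2[z]$ with $\deg P\le n$ and $\deg Q<n$. It has dimension $2n+1$. Its subspaces
$$E_1=\{(P,0)\},\quad E_2=\{(0,Q)\},\quad E_3=\{(Q,Q)\},\quad E_4=\{(zQ,Q)\}$$
have dimensions $n+1,n,n,n$, and any two of them intersect in $0$.

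Let $\mathcal N$ be the set of all subspaces of $\mathsf X$, and identify $i\in\mathcal M$ with $E_i$. For a nonzero subspace $D$, put $B_D=\{E\in\mathcal N:D\not\subseteq E\}$. These sets are distinct, none is a singleton, and $B_D\cup B_{D'}=B_{D+D'}$. Let the nonvanishing atoms be the singletons and the sets $B_D$. Then $V$ is perfect. The traces of the $B_D$ are exactly the subsets of $\mathcal M$ with at least three elements, so $W$ is as stated. Denote the projected cone by $K^{(n)}$.

The function $g(A)=\operatorname{codim}\bigcap_{E\in A}E$ is a polymatroid. The number $g(S|\mathcal N\setminus S)$ is the dimension of the sum of all $D$ with $B_D\subseteq S$. By (2) and Lemma 1, $g\in\Lambda(V,\mathcal N)$. Its restriction $h_n\in K^{(n)}$ equals $n$ or $n+1$ on singletons and $2n+1$ on larger sets. Hence $h_n/n$ converges to
$$h_\infty(A)=\min\{|A|,2\}.$$
If there were only finitely many distinct cones $K^{(n)}$, one of them would contain $h_n/n$ for infinitely many $n$. Being closed, it would contain $h_\infty$. It therefore suffices to show that $h_\infty\notin K^{(n)}$ for every $n$.

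Suppose that $g\in\Lambda(V,\mathcal N)$ restricts to $h_\infty$. For $i\in\mathcal M$ we have $0\le\mu_g(i)\le h_\infty(i|\mathcal M\setminus i)=0$. Setting all singleton atoms of $g$ to zero thus leaves a polymatroid with the same restriction, so we may assume that they are zero. Then
$$g(A)=\gamma(\mathsf X)-\gamma\Big(\bigcap_{E\in A}E\Big),\qquad\text{where }\ \gamma(E)=\sum_{0\ne D\subseteq E}\mu_g(B_D).$$
Monotonicity of $g$ shows that $\gamma$ is nondecreasing. Submodularity, applied to $\{E,E+E'\}$ and $\{E',E+E'\}$, gives
$$\gamma(E)+\gamma(E')\le\gamma(E\cap E')+\gamma(E+E'). \tag{20}$$
Also $\gamma(0)=0$, $\gamma(\mathsf X)=g(\{1,2\})=2$ and $\gamma(E_i)=1$.

Let $D$ be a minimal subspace with $\gamma(D)=2$, and put $D_i=D\cap E_i$. By (20), $\gamma(D_i)\ge1$. By (20) again, $\gamma(D_i+D_j)\ge2$ for $i\ne j$. Minimality gives $D=D_i\oplus D_j$ for all $i\neq j$.

Let $\mathsf P$ and $\mathsf Q$ be the spaces of first and second coordinates of $D$. From $D=D_1\oplus D_3$ we get $D_3=\{(Q,Q):Q\in\mathsf Q\}$. Then $D=D_2\oplus D_3$ gives $\mathsf P=\mathsf Q$. The same argument with $D_4$ gives $\mathsf P=z\mathsf Q$. Comparing maximal degrees, we find $\mathsf P=\mathsf Q=0$. This contradicts $\gamma(D)=2$. □

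### 3.4. Summary

**Theorem 4. (Classification of projections)** Let $K=\mathrm{Proj}_{\mathcal N\to\mathcal M}(\Lambda(V,\mathcal N))$, and let $W$ be the projection of $V$.

Case 1: $V$ is induced by a MRF. Then $K=\Lambda(W,\mathcal M)$.

Case 2: $V$ is induced by a list of FCIs. Then

1. $K$ may be a proper subset of $\Lambda(W,\mathcal M)$;
2. for $|\mathcal M|=3$, each $W$ allows at most two cones $K$;
3. for $|\mathcal M|=4$, a single $W$ can allow infinitely many cones $K$.

Case 3: $V$ is arbitrary. Then the possible cones $K$ are exactly the admissible ones. There are infinitely many already for $|\mathcal M|=3$ and $W=\emptyset$.

*Proof.* Case 1 is the known Proposition 1. Case 2 combines Example 2 with Theorems 2 and 3. Case 3 follows from Theorem 1 and Example 1(b). □

## 4. EXTENSIONS

### 4.1. Almost entropic polymatroids

The proof of Theorem 1 does not show that $\hat h$ is almost entropic when $h$ is. We now obtain this by replacing the tests of Lemma 2 with tests made from random bits.

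**Definition 7. (Bit system)** A *bit system* on a ground set containing $\mathcal M$ is built from finitely many independent uniform bits, each labelled by a possibly empty subset of $\mathcal M$. The variable $X_i$, $i\in\mathcal M$, is the list of bits whose labels contain $i$. Every other variable is a list of $\mathbb F_2$-linear functions of the bits. A polymatroid is *bit-generated* if it is a nonnegative combination of entropy functions of bit systems.

In the restriction of a bit system to $\mathcal M$, the value of the atom $T$ is the number of bits labelled $T$. In particular, it is nonnegative.

**Lemma 5.** If the polymatroid $\tau$ in Lemma 3 is bit-generated, then so is $\tau^{\mathbb A,j}$.

*Proof.* Formula (10) is linear in $\tau$, and the condition $\tau(\{p,q\}|\mathcal M)=0$ passes to each summand with positive coefficient. So we may assume that $\tau$ comes from one bit system. It has $c$ bits with nonempty labels, and these determine $X_p$ and $X_q$.

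Share each of these $c$ bits among $\mathcal H$ as in the proof of Lemma 3, using fresh bits with empty labels. In each group $G_k$ of type $j$, also give $X_p$ to $p_k$ and $X_q$ to $q_k$. The shares held by $U$ determine the $c$ bits if $U\in\mathbb A$, and are independent of them otherwise. Hence the resulting bit system has entropy function (10). □

We need tests whose size is bounded uniformly in $h$, so that a single value of $m$ serves for the whole cone.

**Lemma 6. (Bit-generated tests)** Suppose that the vanishing set of the admissible cone $K$ is perfect. There is a constant $c_F$, depending only on $F$, such that for every $h\in K$ and every $j$, the vector $\nu_j$ has a bit-generated test $\tau_j$ with
$$\|\tau_j\|_T\le c_F\,R\,2^{|\mathcal M|}d_h(T)\qquad\text{for all }T\in F.$$

*Proof.* We first construct a bit-generated test for an arbitrary testable $\nu$. Let $\mathbb B(\nu)$ be the closure of the support of $\nu$ under unions of intersecting members. By hypothesis, $\mathbb B(\nu)\subseteq F$.

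For $Q\in\mathbb B(\nu)$, the family $\mathbb U_Q=\{B\in\mathbb B(\nu):B\supseteq Q\}$ is union-closed. Take one bit $s_B$ labelled $B$ for each $B\in\mathbb U_Q$, and put
$$X_q=s_Q,\qquad X_p=\sum_{B\in\mathbb U_Q}s_B.$$
Let $\gamma_Q$ be the entropy function of this bit system.

Conditioning on $\mathcal M\setminus S$ reveals exactly the bits $s_B$ with $B\not\subseteq S$. For each $\pi\subseteq\{p,q\}$, the number $\gamma_Q(S|(\mathcal M\setminus S)\cup\pi)$ therefore depends only on which members of $\mathbb U_Q$ lie in $S$. By Lemma 1, (2) and (5), every atom of $\gamma_Q$ with a nonempty trace outside $\mathbb U_Q$ is zero. Atoms with empty trace are zero too, since $X_p$ and $X_q$ are functions of $X_{\mathcal M}$.

Furthermore, $I_{\gamma_Q}(p\wedge q|\mathcal M\setminus S)$ equals $1$ if $s_Q$ is the only unrevealed bit, and equals $0$ otherwise. The first case occurs exactly when $Q$ is maximal among the members of $\mathbb B(\nu)$ contained in $S$. These maximal members are disjoint, and every $T\subseteq S$ in the support of $\nu$ lies in one of them. Hence
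$$\tau[\nu]=\sum_{Q\in\mathbb B(\nu)}f_\nu(Q)\,\gamma_Q$$
satisfies $I_{\tau[\nu]}(p\wedge q|\mathcal M\setminus S)=f_\nu(S)$ for all $S$. By (3) and Möbius inversion, its atom $T\cup\{p,q\}$ has value $\nu(T)$. The coefficients $f_\nu(Q)$ are nonnegative by (9). So $\tau[\nu]$ is a bit-generated test for $\nu$, and $\|\tau[\nu]\|_T=0$ for $T\notin\mathbb B(\nu)$.

In each closed orthant of $\mathbb R^F$, the testable vectors form a rational polyhedral cone. Choose finitely many integer generators for each of these cones. List them all as $\nu^{(1)},\nu^{(2)},\dots$, and put
$$c_F=\sum_e\sum_{T\in F}\|\tau[\nu^{(e)}]\|_T.$$
Write $\nu_j=\sum_eb_e\nu^{(e)}$ with $b_e\ge0$, using only the generators for one orthant. There is then no cancellation. For $T$ in the support of $\nu^{(e)}$, the first part of (11) gives
$$b_e\le|\nu_j(T)|\le R\,2^{|\mathcal M|}d_h(T).$$
By the second part of (11), the bound $b_e\le R\,2^{|\mathcal M|}d_h(T)$ extends to all $T\in\mathbb B(\nu^{(e)})$. Therefore $\tau_j=\sum_eb_e\,\tau[\nu^{(e)}]$ is the required test. □

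The last ingredient is random binning, which was applied to the entropy region by Matúš [10]. We use the Slepian–Wolf theorem [12] in the following form [5, Section 15.4]. Let $(X^n,Y^n)$ be $n$ independent copies of $(X,Y)$, and fix $\varepsilon>0$. Map $X^n$ by a uniformly random function to a string of at least $n(H(X|Y)+\varepsilon)$ bits. Then $X^n$ can be decoded from this string and $Y^n$ with an expected error probability that tends to zero.

**Lemma 7.** In Lemma 4, if $h$ is almost entropic and $g$ is bit-generated, then $\hat h$ is almost entropic.

*Proof.* The function $\hat h$ depends continuously on $(h,g)$. Decrease the positive coefficients in $g$ slightly to rational numbers. The upper bound in (12) is then strict whenever $\varphi_g(T,\emptyset)>0$, so (12) still holds if $h$ is replaced by a nearby entropy function. We may thus assume that $h$ is the entropy function of $X=(X_i)_{i\in\mathcal M}$, and that $ng$ is the entropy function of a bit system for all sufficiently divisible $n$. This system has $b_T=n\,\varphi_g(T,\emptyset)$ bits with the nonempty label $T$.

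Fix $\varepsilon>0$. Take $n$ independent copies $X^n$ of $X$ and divide them into batches of $n'=2^{-|\mathcal M|}n$ copies, one batch for each $T\subseteq\mathcal M$. If $T=\emptyset$ or $b_T=0$, let $Z_T$ be the whole batch and let $S_T$ be empty. Otherwise, apply two independent random functions to the batch. The first produces a string $S_T$ of $b_T$ bits. The second produces a string of
$$\big\lceil n'h(T|\mathcal M\setminus T)-b_T+n'\varepsilon\big\rceil$$
bits. Let $Z_T$ consist of this second string and the coordinates $\mathcal M\setminus T$ of the batch.

By (12), $b_T\le n'h(i|\mathcal M\setminus T)$ for every $i\in T$. The Slepian–Wolf theorem therefore shows that the batch can be decoded from $(Z_T,S_T)$. It can also be decoded from $Z_T$ and the $i$th coordinate of the batch, for each $i\in T$. There are finitely many decoders, so we can fix the functions in such a way that all the error probabilities tend to zero. By Fano's inequality, the corresponding conditional entropies are $o(n)$.

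Let $Z=(Z_T)$ and $S=(S_T)$. For large $n$, the following relations hold up to an error $O(\varepsilon n)$, with a constant depending only on $\mathcal M$. We have $H(Z)\le n(h(\mathcal M)-g(\mathcal M))$ and $H(Z,S)=nh(\mathcal M)$. Since $S$ has $ng(\mathcal M)$ bits, it follows that
$$H(Z)=n\big(h(\mathcal M)-g(\mathcal M)\big),\qquad H(S|Z)=n\,g(\mathcal M). \tag{21}$$

In the bit system for $ng$, substitute $S_T$ for the bits labelled $T$, and use fresh independent bits for those with empty labels. Call the resulting variables $X'_x$, $x\in\mathcal N$. By (21), the substituted bits have full entropy given $Z$, up to the same error. Any linear function of them then has conditional entropy equal to its rank, as one sees by completing independent linear forms to a basis. Thus $H(X'_A|Z)=ng(A)$ for all $A\subseteq\mathcal N$.

Given $Z$, the variables $X_i^n$ and $X_i'$ determine each other up to entropy $o(n)$, for each $i\in\mathcal M$. Indeed, either one allows all batches with $i\in T$ to be decoded, and $Z$ contains the $i$th coordinate of the other batches.

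Now assign $X_i^n$ to $i\in\mathcal M$ and $(Z,X'_x)$ to $x\in\mathcal H$. The entropy of $B\subseteq\mathcal M$ is $nh(B)$. For nonempty $U\subseteq\mathcal H$, the entropy of $B\cup U$ is
$$H(Z)+H(X'_{B\cup U}|Z)+o(n)=n\,\hat h(B\cup U)+O(\varepsilon n).$$
Since $\overline{\Gamma^*}(\mathcal N)$ is a closed cone and $\varepsilon$ is arbitrary, it contains $\hat h$. □

**Theorem 5. (Almost entropic extensions)** Let $K$ be an admissible cone whose vanishing set is perfect. For all sufficiently large $m$,
$$\mathrm{Proj}_{\mathcal N\to\mathcal M}\big(\Lambda(V_m,\mathcal N)\big)=K$$
and
$$\mathrm{Proj}_{\mathcal N\to\mathcal M}\big(\Lambda(V_m,\mathcal N)\cap\overline{\Gamma^*}(\mathcal N)\big)=K\cap\overline{\Gamma^*}(\mathcal M).$$

*Proof.* Both inclusions from left to right follow from Proposition 3, since restrictions of almost entropic functions are almost entropic.

Let $m\ge20R(1+Jc_F)\,4^{|\mathcal M|}$ and $h\in K$. By (11), the tests of Lemma 6 satisfy (14). Proposition 4 gives a polymatroid $g$ and an extension $\hat h\in\Lambda(V_m,\mathcal N)$. The tests and the functions $r_T$ are bit-generated, so $g$ is bit-generated by Lemma 5. If $h$ is almost entropic, then so is $\hat h$ by Lemma 7. □

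### 4.2. Information inequalities

Call a vanishing set $V$ on $\mathcal N$ *free over $\mathcal M$* if every almost entropic polymatroid on $\mathcal M$ has an almost entropic extension in $\Lambda(V,\mathcal N)$. Such constraints may be assumed without loss of generality when proving a linear information inequality on $\mathcal M$.

**Corollary 1.** Let $L_1\ge0,\dots,L_s\ge0$ be homogeneous linear inequalities with rational coefficients that hold for all entropy functions on $\mathcal M$. There is a vanishing set $V$, free over $\mathcal M$, such that every polymatroid in $\Lambda(V,\mathcal N)$ satisfies these inequalities.

*Proof.* Let
$$K=\{h\in\Gamma(\mathcal M):\ L_i(h^C)\ge0\text{ for all }i\text{ and all }C\subseteq\mathcal M\}.$$
This is a rational polyhedral cone, and it is closed under conditioning. If $h$ is an entropy function, then $h^C$ is an average of entropy functions of conditional distributions. Hence $K\supseteq\overline{\Gamma^*}(\mathcal M)$. In particular, $K$ contains every $r_T$, so it is admissible and its vanishing set is empty. Now apply Theorem 5. □

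**Corollary 2. (Characterisation of the almost entropic region)** For every finite set $\mathcal M$,
$$\overline{\Gamma^*}(\mathcal M)=\bigcap_{(\mathcal N,V):\ V\text{ free over }\mathcal M}\mathrm{Proj}_{\mathcal N\to\mathcal M}\big(\Lambda(V,\mathcal N)\big).$$

*Proof.* The inclusion from left to right holds by definition. Let $h_0$ be a polymatroid that is not almost entropic. Some linear functional $L$ is nonnegative on $\overline{\Gamma^*}(\mathcal M)$ and negative at $h_0$.

Choose a rational functional $L'$ whose coefficients are within $2^{-|\mathcal M|}\varepsilon$ of those of $h\mapsto L(h)+\varepsilon h(\mathcal M)$. Since $0\le h(A)\le h(\mathcal M)$, we have $L'\ge L$ on $\Gamma(\mathcal M)$. So $L'\ge0$ holds for all entropy functions. For small $\varepsilon$ we still have $L'(h_0)<0$. Corollary 1 then gives a free $V$ whose projected cone excludes $h_0$. □

**Remark 2.** The extensions above are limits of entropy functions. We do not claim that a given distribution can be extended so that the atoms vanish exactly. Also, the proof that $V$ is free uses the validity of the given inequalities. The corollaries therefore describe what vanishing atoms can express, and do not provide a procedure for discovering new inequalities.

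## 5. CONCLUSION

We have shown that the projections of cones defined by vanishing atoms are exactly the admissible cones. When the vanishing set of the admissible cone is perfect, the same construction extends almost entropic polymatroids to almost entropic polymatroids. As a result, vanishing atoms with hidden variables suffice to describe the almost entropic region. For FCIs, we found all projections onto three variables and showed that there are infinitely many onto four.

Two questions remain open. The first is to characterise the admissible cones on four or more variables that arise from FCIs. The second is whether Theorem 5 holds without the assumption that the vanishing set is perfect.
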